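# Matrix Rényi Differential Privacy and the Role of Complex Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi differential privacy describes a mechanism by a few numbers that compose by a formula, but bounds on these numbers do not recover the privacy profile. We arrange the Rényi moments at finitely many complex orders in a Toeplitz matrix and compare such matrices in the positive semidefinite order. The resulting privacy definition is closed under post-processing and composes adaptively by entrywise multiplication. Its lowest level is Rényi DP, and its limit is dominance of privacy profiles. With $O(\eta^{-1}\log(2\eta/\beta)\log(1/\beta))$ orders, the total loss over any number of arbitrary mechanisms is at most one extra $\eta$-DP query and an additive $\beta$ in $\delta$. We then prove that every finite-dimensional family of $f$-divergences whose order is preserved by composition consists of complex-order Rényi moments and their derivatives. Our number of orders is optimal among all such families, up to a constant factor. Families with only real orders need exponentially more, and almost quadratically more for concentrated DP. These bounds are also sharp.

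## 1 Introduction

Privacy accounting determines how much an algorithm reveals once its randomized steps are composed. Rényi DP [1, 19] does this by bounding the moment $\mathrm E_q=\int P^qQ^{1-q}$ of the two output distributions at a few real orders $q$. The bounds multiply under adaptive composition, so no discretization error accumulates. The lossless description of a mechanism, however, is its privacy profile $\delta(\varepsilon)$, or equivalently its trade-off function [10]. Passing from Rényi bounds to the profile leaves a gap, however many real orders are used. Riess et al. [23] identified the best such conversion, and it fails to recover even the profile of the Gaussian mechanism.

Chourasia, Javaid and Sikdar [9] observed that $\mathrm E_q/(q(q-1))$ is the Laplace transform of the profile. The profile is therefore determined by a vertical line of complex orders, and they suggested that a tight conversion has to use such orders. The obstacle is that a privacy guarantee is an upper bound, and complex numbers are not ordered. This leaves two questions. What does it mean to bound a Rényi moment of complex order? And do complex orders achieve anything that real orders cannot?

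We answer both. For the orders $q_j=\gamma+ijh$, the right notion of a bound is the matrix inequality

$$
\left(\frac{\mathrm E_{q_{j-k}}}{q_{j-k}(q_{j-k}-1)}\right)_{j,k=0}^m\ \preceq\ \left(\frac{b_{j-k}}{q_{j-k}(q_{j-k}-1)}\right)_{j,k=0}^m, \tag{1}
$$

where $b$ is a vector of $2m+1$ real parameters. Our findings are as follows.

1. **Inequality (1) is a privacy definition.** It is closed under post-processing and mixing, and the parameters $b$ multiply under adaptive composition (Theorems 3.2 and 3.3). For $m=0$ it is Rényi DP. Taken over all $h$ and $m$, it characterizes dominance of privacy profiles.

2. **Finitely many orders give a nearly lossless conversion.** An explicit linear formula turns $b$ into a profile. Its total loss is that of one extra $\eta$-DP query, plus $\beta$ (Theorem 4.1). The orders depend neither on the mechanisms nor on how many are composed. No moment or absolute continuity assumption is needed.

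3. **Composition forces Rényi moments.** Suppose that a definition compares mechanisms through a finite-dimensional family of $f$-divergences, and that the comparison is preserved by composition. Then each of these divergences is a combination of complex-order moments and their derivatives (Theorem 5.2).

4. **Complex orders are needed, and ours are optimal.** Let $\beta\le\eta$ be small and put $\Lambda=\eta^{-1}\log(2\eta/\beta)$. The least dimension of such a definition with loss $(\eta,\beta)$ is given below (Theorem 5.3). The left column is attained by (1).

| Mechanisms | Complex orders allowed | Real orders only |
|---|---|---|
| All, or all $(\alpha,2)$-Rényi DP | $\Theta(\Lambda\log(1/\beta))$ | $\exp(\Theta(\Lambda))$ |
| All $1$-zCDP | $\Theta(\Lambda\sqrt{\log(1/\beta)})$ | $\Theta(\Lambda^2)$ |

A separation remains when the real-order divergences are known exactly rather than bounded (Proposition 5.4).

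**Related work:** Conversions from real-order bounds are studied in [4, 5, 8, 23]. The closest work to ours is that of Zhu, Dong and Wang [25], who compose the characteristic function of a dominating pair. There, a guarantee is first proved for the whole profile, and the complex values serve to compute with it. The Fourier accountants [17, 15, 14] and the saddle-point accountant [2] work in the same way. In (1), finitely many complex values are themselves the guarantee. Mu, Pomatto, Strack and Tamuz [20] proved that additive scalar divergences are mixtures of Rényi divergences of real order. Complex orders appear once several divergences may mix under composition.

Our tools are classical. Matrix inequalities of this kind come from the trigonometric moment problem and from moment hierarchies [18]. Stochastic orders generated by translation-invariant cones are known to survive convolution [21], and finite-dimensional translation-invariant spaces were described in [3]. Our lower bounds are relatives of the Turán–Nazarov and Remez inequalities for exponential sums [22, 6]. They also reflect the instability of real Laplace inversion [11] and the logarithmic rate of polynomial approximation under the weight $e^{-|t|}$ [12]. We prove the versions that we need.

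**Paper structure:** Section 2 collects background. Section 3 introduces the definition and proves its composition theorem, and Section 4 gives the conversion. Section 5 classifies composable definitions and determines their optimal dimension. The longer estimates are in the appendix.

## 2 Preliminaries

### 2.1 Background on Differential Privacy

A *pair* $\mathsf A=(P,Q)$ consists of two distributions on the same space, which we identify with their densities. Its *reverse* is $(Q,P)$, and $\mathsf A\times\mathsf B$ denotes the product of two pairs. A mechanism has a property of pairs if its output distributions have it on all neighboring inputs.

The *privacy profile* of $\mathsf A$ is $\delta_{\mathsf A}(t)=\int(P-e^tQ)_+$, for $t\in\mathbb R$. It is $1$-Lipschitz in $t$, is jointly convex in $(P,Q)$, and can only decrease under post-processing. We write $\mathsf A\preceq_\delta\mathsf B$ if $\delta_{\mathsf A}\le\delta_{\mathsf B}$ everywhere.

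Let $\mathrm{RR}_y$ be binary randomized response with parameter $y\geq0$. It satisfies

$$
1-\delta_{\mathrm{RR}_y}(t)=\frac{1+e^{\min(t,y)}}{1+e^y}\qquad(t\ge0). \tag{2}
$$

Let $\mathrm{RR}_{y,\beta}$ reveal its input with probability $\beta$ and otherwise run $\mathrm{RR}_y$. A pair that is $(y,\beta)$-DP in both directions is $\preceq_\delta\mathrm{RR}_{y,\beta}$ [16].

The *Rényi moment* is $\mathrm E_q(\mathsf A)=\int_{PQ>0}P^qQ^{1-q}$. We call $\gamma$ *admissible* for $\mathsf A$ if $0<\gamma<1$, or if $\gamma>1$, $P\ll Q$ and $\mathrm E_\gamma<\infty$. The integral then converges absolutely on the line $\operatorname{Re}q=\gamma$.

A pair is $(\alpha,\rho)$-*Rényi DP* if it and its reverse are absolutely continuous and satisfy $\mathrm E_\alpha\le e^{(\alpha-1)\rho}$. It is $\rho$-*zCDP* if it is $(\alpha,\alpha\rho)$-Rényi DP for all $\alpha>1$. We use two standard facts [7]:

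- For $q>1$, $\ \mathrm E_q(\mathrm{RR}_y)\le\min\{e^{(q-1)y},e^{q(q-1)y^2/2}\}$.
- A $\rho$-zCDP pair has $\delta(t)\le e^{-(t-\rho)^2/(4\rho)}$ for $t\ge\rho$.

### 2.2 Background on Laplace Transforms

For $\gamma>1$ the next identity is [9, Theorem 3.3]. See [24] for such integral representations in general.

**Lemma 2.1.** *If $\gamma=\operatorname{Re}q$ is admissible for $\mathsf A$, then*

$$
\int_{\mathbb R}e^{(q-1)t}\big(\delta_{\mathsf A}(t)-\mathbb 1\{\gamma<1\}\big)\,dt=\frac{\mathrm E_q(\mathsf A)}{q(q-1)}. \tag{3}
$$

*An order $\gamma>1$ is admissible exactly when the integral at $q=\gamma$ is finite.*

*Proof.* Fix an outcome. Integrate $e^{(q-1)t}(P-e^tQ)_+$ over $t$ if $\gamma>1$, and $-e^{(q-1)t}\min(P,e^tQ)$ if $\gamma<1$. When $PQ>0$, both give $P^qQ^{1-q}/(q(q-1))$. When $PQ=0$ they give zero, except that the first diverges if $P>0$. Now apply the theorems of Tonelli and Fubini. ∎

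The line $\operatorname{Re}q=1/2$ is admissible for every pair. Let $\nu_{\mathsf A}$ be the image of the measure $\sqrt{PQ}$ under $\log(P/Q)$, so that $\mathrm E_{1/2+s}=\int e^{sz}\nu_{\mathsf A}(dz)$. Conversely, a positive measure $\nu$ with $\int e^{\pm z/2}d\nu=1$ comes from the pair $(e^{z/2}\nu,e^{-z/2}\nu)$. Define

$$
G_{\mathsf A}(t)=e^{-t/2}\big(1-\delta_{\mathsf A}(t)\big)=\int e^{-|t-z|/2}\,\nu_{\mathsf A}(dz),\qquad g_{\mathsf A}(t)=e^{-|t|/2}-G_{\mathsf A}(t).
$$

The following properties are direct computations.

**(G1)** We have $\nu_{\mathsf A\times\mathsf B}=\nu_{\mathsf A}*\nu_{\mathsf B}$ and $G_{\mathsf A\times\mathsf B}=G_{\mathsf A}*\nu_{\mathsf B}$. In particular, products preserve $\preceq_\delta$. Reversing a pair reflects $\nu$ and $G$.

**(G2)** The number $e^{|t|/2}g_{\mathsf A}(t)$ is the profile at $|t|$ of $\mathsf A$ if $t\ge0$, and of its reverse if $t\le0$. Hence $0\le g_{\mathsf A}(t)\le e^{-|t|/2}$. If $\mathsf A$ is $1$-zCDP, then $g_{\mathsf A}(t)\le e^{-t^2/4}$.

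**(G3)** We have $\displaystyle G_{\mathsf A}(t)-G_{\mathsf A\times\mathrm{RR}_\eta}(t)=\int\frac{\sinh\big((\eta-|t-z|)_+/2\big)}{\cosh(\eta/2)}\,\nu_{\mathsf A}(dz)$.

We measure loss by the effect of one extra query $\mathrm{RR}_\eta$. Let $Z$ be the privacy loss of $\mathsf B$ under its first distribution. For $\eta\le1/2$, (G1) and (G3) give

$$
\delta_{\mathsf B\times\mathrm{RR}_\eta}(\varepsilon)\le\min\big\{\delta_{\mathsf B}(\varepsilon-\eta),\ \ \delta_{\mathsf B}(\varepsilon)+\eta\Pr[\,|Z-\varepsilon|<\eta\,]\big\}. \tag{4}
$$

So the extra query costs at most $\eta$ in $\varepsilon$. When $Z$ has a bounded density, it costs only $O(\eta^2)$ in $\delta$.

## 3 Matrix Rényi Differential Privacy

Fix $\gamma\in(0,1)\cup(1,\infty)$, a spacing $h>0$ and a level $m\ge0$. Put $q_j=\gamma+ijh$. To a vector $x=(x_j)_{|j|\le m}$ with $x_{-j}=\overline{x_j}$ we attach two Hermitian matrices:

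$$
[x]=(x_{j-k})_{j,k=0}^m,\qquad \mathbf K(x)=\left(\frac{x_{j-k}}{q_{j-k}(q_{j-k}-1)}\right)_{j,k=0}^m .
$$

Vectors are multiplied entrywise, and $\circ$ denotes the entrywise product of matrices. Thus $\mathbf K(xy)=\mathbf K(x)\circ[y]$. Write $\mathrm E(\mathsf A)=(\mathrm E_{q_j}(\mathsf A))_{|j|\le m}$.

**Definition 3.1 (Matrix Rényi DP).** A *budget* is a vector $b$ with $[b]\succeq0$. A pair $\mathsf A$ *satisfies* $b$ if $\gamma$ is admissible for $\mathsf A$ and $\mathbf K(\mathrm E(\mathsf A))\preceq\mathbf K(b)$.

For $m=0$ and $\gamma>1$ this reads $\mathrm E_\gamma\le b_0$, which is Rényi DP in one direction. Every $\mathrm E(\mathsf B)$ is a budget, because $[\mathrm E(\mathsf B)]$ is an integral of positive semidefinite matrices of rank one. On the line $\gamma=1/2$, a pair satisfies $b$ exactly when its reverse satisfies $\overline b$, so one vector covers both directions.

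We work with moments and not with their logarithms because they can vanish. For example, $\mathrm E_q(\mathrm{RR}_y)=0$ at $q=\frac12+\frac{i\pi}{2y}$.

The meaning of the matrix comes from Lemma 2.1. For every $c\in\mathbb C^{m+1}$,

$$
\sum_{j,k}c_j\overline{c_k}\,\mathbf K(\mathrm E(\mathsf A))_{jk}=\int\Big|\sum_jc_je^{ijht}\Big|^2e^{(\gamma-1)t}\big(\delta_{\mathsf A}(t)-\mathbb 1\{\gamma<1\}\big)\,dt. \tag{5}
$$

**Theorem 3.2 (Dominance through complex orders).**

1. *If $\mathsf B$ satisfies $b$ and $\mathsf A\preceq_\delta\mathsf B$, then $\mathsf A$ satisfies $b$. The pairs that satisfy $b$ are closed under post-processing and finite mixtures.*
2. *Fix one $\gamma$ that is admissible for $\mathsf B$. Then $\mathsf A\preceq_\delta\mathsf B$ if and only if $\mathsf A$ satisfies $\mathrm E(\mathsf B)$ for all $h$ and $m$.*

*Proof.* The right side of (5) is increasing and affine in the profile. Together with the last sentence of Lemma 2.1, this proves part 1 and the "only if" in part 2.

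For the converse, let $v(t)=e^{(\gamma-1)t}(\delta_{\mathsf B}-\delta_{\mathsf A})(t)$, which is continuous and integrable. Let $v_T$ be its periodization with period $T=2\pi/h$. By (5), all Fejér means of $v_T$ are nonnegative, so $v_T\ge0$ almost everywhere. As $T\to\infty$,

$$
\int_{-T/2}^{T/2}|v_T-v|\le\int_{|t|>T/2}|v|\to0 .
$$

Hence $v\ge0$. ∎

**Theorem 3.3 (Adaptive composition).** *Let $P(x,y)=P_1(x)P_2^x(y)$ and $Q(x,y)=Q_1(x)Q_2^x(y)$. Suppose that $(P_1,Q_1)$ satisfies the budget $b$, and that $(P_2^x,Q_2^x)$ satisfies the budget $b'$ for every $x$. Then $bb'$ is a budget, and $(P,Q)$ satisfies it.*

*Proof.* By Schur's product theorem, entrywise multiplication by a positive semidefinite matrix preserves $\preceq$. In particular, $[bb']=[b]\circ[b']\succeq0$. If $\gamma>1$, then $P\ll Q$ and $\mathrm E_\gamma(P,Q)\le b_0b_0'$, so $\gamma$ is admissible.

When $P_1(x)Q_1(x)>0$, let $a_j(x)=P_1(x)^{q_j}Q_1(x)^{1-q_j}$, and otherwise let $a(x)=0$. The matrix $[a(x)]$ is positive semidefinite, and $\int a(x)\,dx=\mathrm E(P_1,Q_1)$. Therefore

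$$
\begin{aligned}
\mathbf K(\mathrm E(P,Q))&=\int[a(x)]\circ\mathbf K\big(\mathrm E(P_2^x,Q_2^x)\big)\,dx\ \preceq\ \int[a(x)]\circ\mathbf K(b')\,dx\\
&=\mathbf K\big(\mathrm E(P_1,Q_1)\big)\circ[b']\ \preceq\ \mathbf K(b)\circ[b']=\mathbf K(bb').
\end{aligned}
$$

∎

As in Rényi DP, the budgets need not come from pairs that dominate the mechanisms in privacy profile.

## 4 Conversion to Privacy Profiles

From now on $\gamma=1/2$. By (5), a budget bounds averages of the profile against nonnegative trigonometric polynomials. We choose a polynomial whose central peak is itself the privacy loss measure of a very private mechanism. Averaging against that peak is then the same as making one more query.

Given $T\ge4$, $\eta\in(0,1/2]$ and an integer $\ell\ge2$, put $h=2\pi/T$, $n=\lceil2T/\eta\rceil$ and $m=\ell(n-1)$. Take the Jackson kernel

$$
J(t)=J_*\Big|\frac1n\sum_{j=0}^{n-1}e^{ijht}\Big|^{2\ell}=\sum_{|j|\le m}J_je^{ijht},
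$$

where $J_*>0$ is chosen so that $\int_{-1}^1J(t)\cosh(t/2)\,dt=1$. Our conversion rule is

$$
\widehat\delta_b(\varepsilon)=1-e^{\varepsilon/2}\sum_{|j|\le m}\frac{J_j\,e^{-ijh\varepsilon}\,b_j}{\frac14+j^2h^2}+e^{\varepsilon/2}\int_{|t-\varepsilon|>1}J(t-\varepsilon)e^{-|t|/2}\,dt. \tag{6}
$$

**Theorem 4.1 (Conversion).** *Let $0<\beta\le\eta\le1/2$ and $R\ge0$. Take $\ell=\lceil\log_4(8e^R\eta/\beta)\rceil$ and $T=4R+4\log(10/\beta)$. Then $m\le2\ell T/\eta$, and the following hold.*

1. *If $\mathsf A$ satisfies $b$, then $\delta_{\mathsf A}(\varepsilon)\le\widehat\delta_b(\varepsilon)$ for all $\varepsilon$.*
2. *For every pair $\mathsf B$ and all $|\varepsilon|\le R$, we have $\widehat\delta_{\mathrm E(\mathsf B)}(\varepsilon)\le\delta_{\mathsf B\times\mathrm{RR}_\eta}(\varepsilon)+\beta$.*

*With $T=2R+4\sqrt{R+\log(10/\beta)}$ instead, part 1 still holds, and part 2 holds for every $1$-zCDP pair $\mathsf B$.*

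*Proof.* Let $\mathsf C$ be the pair with densities $e^{\pm t/2}J(t)$ on $[-1,1]$. Then $\nu_{\mathsf C}$ has density $J$ on this interval. For $b=\mathrm E(\mathsf B)$, Lemma 2.1 shows that the sum in (6) equals $\int J(t-\varepsilon)G_{\mathsf B}(t)\,dt$. Splitting this integral at $|t-\varepsilon|=1$ and using (G1) gives the exact formula

$$
\widehat\delta_{\mathrm E(\mathsf B)}(\varepsilon)=\delta_{\mathsf B\times\mathsf C}(\varepsilon)+e^{\varepsilon/2}\int_{|t-\varepsilon|>1}J(t-\varepsilon)\,g_{\mathsf B}(t)\,dt. \tag{7}
$$

Applied to $\mathsf A$, this yields $\delta_{\mathsf A}\le\widehat\delta_{\mathrm E(\mathsf A)}$. The function $J(\cdot-\varepsilon)$ is the squared modulus of a polynomial of degree $m$ in $e^{iht}$, and $q_j(q_j-1)=-(\frac14+j^2h^2)$. So the matrix inequality gives $\widehat\delta_{\mathrm E(\mathsf A)}\le\widehat\delta_b$, which proves part 1.

Part 2 follows by estimating the two terms of (7). This is done in Appendix A.1. ∎

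Combining Theorems 3.3 and 4.1 gives the following.

**Corollary 4.2.** *Use the orders of Theorem 4.1. Suppose that the $i$-th of $k$ adaptively chosen mechanisms satisfies $\mathrm E(\mathsf B_i)$ after every history, and let $b=\prod_i\mathrm E(\mathsf B_i)$. For $|\varepsilon|\le R$, the profile of the composition is at most*

$$
\widehat\delta_b(\varepsilon)\le\delta_{\mathsf B_1\times\dots\times\mathsf B_k\times\mathrm{RR}_\eta}(\varepsilon)+\beta .
$$

The hypothesis asks for one matrix inequality per mechanism, where the usual composition theorem [25] asks for dominance of a whole profile. The price is paid once, whatever the value of $k$.

## 5 Composable Definitions and the Role of Complex Orders

### 5.1 Classification

Call a pair *finite* if it has finitely many outcomes and each has positive probability under both distributions. For a convex $f:(0,\infty)\to\mathbb R$, let $D_f(P,Q)=\sum Q\,f(P/Q)$.

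**Definition 5.1.** A *divergence definition* is a set $\mathcal F$ of convex functions. It orders finite pairs by

$$
\mathsf A\preceq_{\mathcal F}\mathsf B\iff D_f(\mathsf A)\le D_f(\mathsf B)\ \text{ for all }f\in\mathcal F .
$$

- Its *dimension* is that of the span of $\mathcal F$ modulo affine functions.
- It is *composable* if $\mathsf A\preceq_{\mathcal F}\mathsf B$ implies $\mathsf A\times\mathsf C\preceq_{\mathcal F}\mathsf B\times\mathsf C$ for all finite $\mathsf C$.
- It is *$(\eta,\beta)$-tight* on a class of finite pairs if, within that class, $\mathsf A\preceq_{\mathcal F}\mathsf B$ implies $\delta_{\mathsf A}(\varepsilon)\le\delta_{\mathsf B\times\mathrm{RR}_\eta}(\varepsilon)+\beta$ for all $|\varepsilon|\le1$.

Rényi DP at $d$ orders is composable and has dimension $d$. The Kullback–Leibler divergence is composable and has dimension one. Matrix Rényi DP is composable and has dimension $2m+1$. It corresponds to the functions with $f''(x)=x^{\gamma-2}|\sum_jc_jx^{ijh}|^2$.

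**Theorem 5.2 (Classification).** *Let $\mathcal F$ be composable and of finite dimension $d$.*

1. *There is a list of at most $2d+2$ quantities $\partial_q^j\mathrm E_q$, with $q\in\mathbb C$ and $j\ge0$, such that every $D_f$ with $f\in\mathcal F$ is a linear combination of them.*
2. *There is a translation-invariant space $V$ of real-valued exponential polynomials, with $\dim V\le2d$, that has the following property. For each $f\in\mathcal F$, some nonnegative $w\in V$ satisfies*

$$
D_f(\mathsf B)-D_f(\mathsf A)=\int w(t)\big(G_{\mathsf A}(t)-G_{\mathsf B}(t)\big)\,dt\quad\text{for all finite }\mathsf A,\mathsf B. \tag{8}
$$

*Proof.* Put $F(z)=e^{-z/2}f(e^z)$, so that $D_f(\mathsf A)=\int F\,d\nu_{\mathsf A}$. Let $U$ be the span of these functions and of $e^{\pm z/2}$. It has dimension $d+2$. All measures below are real and finitely supported.

*Step 1: differences of pairs.* Suppose that $\int e^{\pm z/2}d\mu=0$. We claim that $\mu$ is a positive multiple of some $\nu_{\mathsf A}-\nu_{\mathsf B}$. The positive and negative parts of $\mu$ have the same two integrals $I_\pm$ against $e^{\pm z/2}$. Rescale so that $I_\pm<1$. Then add to both parts a single atom whose two integrals are $1-I_\pm$.

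*Step 2: invariance under composition.* If $\mu$ annihilates $U$, the pairs from Step 1 satisfy $\mathsf A\preceq_{\mathcal F}\mathsf B\preceq_{\mathcal F}\mathsf A$. By composability, $\mu*\nu_{\mathsf C}$ annihilates $U$ for every finite $\mathsf C$. So for $F\in U$, the function $z\mapsto\int F(z+y)\,\nu_{\mathsf C}(dy)$ is annihilated by every measure that annihilates $U$. Since $U$ is finite-dimensional, this function lies in $U$.

*Step 3: invariance under translation.* The measures $\nu_{\mathsf C}$ include the unit mass at $0$. With Step 1, they therefore span all $\mu$ with $\int\sinh(z/2)\,d\mu=0$. It follows that

$$
F(\cdot+y)-\frac{\sinh(y/2)}{\sinh(1/2)}\,F(\cdot+1)\in U\qquad(F\in U,\ y\in\mathbb R).
$$

Thus the span $\widetilde U$ of all translates of $U$ lies in $U+U(\cdot+1)$. Both summands contain $e^{\pm z/2}$, so $\dim\widetilde U\le2d+2$.

Translation acts on $\widetilde U$ as a continuous one-parameter group, hence as a matrix exponential. So the complexification of $\widetilde U$ has a basis of functions $z^je^{\lambda z}$ [3]. Integrating such a function against $\nu_{\mathsf A}$ gives $\partial_q^j\mathrm E_q(\mathsf A)$ at $q=\frac12+\lambda$. This proves part 1.

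*Step 4: the weights.* Let $V$ be the image of $\widetilde U$ under $F\mapsto w=F''-F/4$. The kernel has dimension two, so $\dim V\le2d$. Since $w(z)=e^{3z/2}f''(e^z)$, convexity gives $w\ge0$. For finite pairs, $G_{\mathsf A}-G_{\mathsf B}$ has compact support. Moreover, $G_{\mathsf A}''-G_{\mathsf A}/4=-\nu_{\mathsf A}$ in the sense of distributions. Integrating by parts gives (8). ∎

We say that $\mathcal F$ *has real orders* if all the exponents $\lambda$ in this proof are real. This allows much more than Rényi DP does. Such a definition may use derivatives in the order, and any linear combination of real-order moments that is itself an $f$-divergence.

### 5.2 The Optimal Number of Orders

**Theorem 5.3 (Optimal dimension).** *Fix $\alpha\ge2$. There is an $\eta_0>0$ such that the following holds for $0<\beta\le\eta\le\eta_0$, with $\Lambda=\eta^{-1}\log(2\eta/\beta)$. For a class of finite pairs, let $d_{\mathbb C}$ be the least dimension of a composable definition that is $(\eta,\beta)$-tight on the class. Let $d_{\mathbb R}$ be the least dimension of one that also has real orders.*

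1. *On all finite pairs, and also on the $(\alpha,2)$-Rényi DP finite pairs,*
$$d_{\mathbb C}=\Theta\big(\Lambda\log(1/\beta)\big),\qquad d_{\mathbb R}=\exp\big(\Theta(\Lambda)\big).$$
2. *On the $1$-zCDP finite pairs,*
$$d_{\mathbb C}=\Theta\big(\Lambda\sqrt{\log(1/\beta)}\big),\qquad d_{\mathbb R}=\Theta(\Lambda^2).$$

*The threshold $\eta_0$ and the implied constants depend only on $\alpha$.*

The upper bounds on $d_{\mathbb C}$ are Theorem 4.1 with $R=1$. The other bounds are proved in Appendix A.2.

For the lower bounds, we construct two pairs whose profiles are in the wrong order only near $\varepsilon=0$, and only by about $\beta$. A tight definition must detect this. By (8), the space $V$ then contains a nonnegative function with a sharp peak, and the peak occupies a set of frequencies of measure $\Omega(\Lambda)$. We show that $d$ complex exponents can cover measure only $O(d/\log(1/\beta))$, and $d$ real exponents only $O(\log d)$. Under zCDP these two quantities become $O(d/\sqrt{\log(1/\beta)})$ and $O(\sqrt d)$.

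The lower bounds use only $\varepsilon=0$. Since profiles are $1$-Lipschitz, their case $\beta=\eta$ also applies to the weaker requirement $\delta_{\mathsf A}(\varepsilon)\le\delta_{\mathsf B}(\varepsilon-\eta)+\eta$.

### 5.3 Exact Values at Real Orders

An accountant may know the Rényi divergences of a pair exactly, and may process them in any way. Real orders are still inefficient.

**Proposition 5.4.** *Fix any $d\ge1$ real orders. In each case below there is a pair $\mathsf A$ with the same moments as $\mathsf B$ at these orders, such that the profile of $\mathsf A$ or of its reverse exceeds $\delta_{\mathsf B}(\varepsilon)$ by at least $\Delta$ at some $\varepsilon\ge0$.*

1. *$\mathsf B=(\mathcal N(2,1),\mathcal N(0,1))$ and $\Delta=1/(80(d+3))$.*
2. *$\nu_{\mathsf B}$ has density $\frac38e^{-|z|}$ and $\Delta=1/(100\log^2(4d+8))$.*

In contrast, $d$ complex orders limit the excess to $O(d^{-2}\log^4d)$ for both pairs. To see this, apply Theorem 4.1 and (4) with $\beta=\eta^2$ and $R=4\log(1/\eta)$. For $\varepsilon>R$, use monotonicity and $\delta_{\mathsf B}(R)=O(\eta^2)$.

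## 6 Conclusion

Complex Rényi orders carry privacy guarantees once they are compared as a matrix. This gives a hierarchy of definitions that runs from Rényi DP to privacy profiles, with an exact rule for adaptive composition at every level. The hierarchy converges at the best rate available to any composable family of $f$-divergences, and real orders cannot match that rate.

Two questions remain. Our optimality theorem does not cover summaries that are not determined by a fixed finite-dimensional family of $f$-divergences. We also give no rule for subsampling within a fixed level, so subsampling must be applied to the profile before it is encoded.

## A Appendix

### A.1 Deferred Proofs for Section 4

*Proof of Theorem 4.1, part 2.* Put $\sigma=T/n\in[\eta/3,\eta/2]$. We have

$$
J(t)=J_*\left(\frac{\sin(nht/2)}{n\sin(ht/2)}\right)^{2\ell}.
$$

The ratio has modulus at least $2/\pi$ for $|t|\le\sigma/2$, and at most $\sigma/(2|t|)$ for $|t|\le T/2$. Hence

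$$
J_*\le\sigma^{-1}(\pi/2)^{2\ell},\qquad J(t)\le\sigma^{2\ell-1}|t|^{-2\ell}\quad(0<|t|\le T/2). \tag{9}
$$

*The first term of (7).* The pair $\mathsf C$ is symmetric, and (9) gives

$$
\beta':=\delta_{\mathsf C}(\eta)=\int_\eta^1e^{t/2}J(t)(1-e^{\eta-t})\,dt\le e^{1/2}\int_\eta^1tJ(t)\,dt\le2\eta\,4^{-\ell}.
$$

So $\mathsf C\preceq_\delta\mathrm{RR}_{\eta,\beta'}$. By (G1), $\delta_{\mathsf B\times\mathsf C}\le\delta_{\mathsf B\times\mathrm{RR}_\eta}+\beta'$.

*The second term of (7).* By (9), the mass of $J$ on $1<|t|\le T/2$ is at most $\sigma^{2\ell-1}\le2\eta4^{-\ell}$. In particular, its mass on a full period is at most $2$.

Suppose that $g_{\mathsf B}(t)\le Me^{-x|t|}$ with $x\ge1/2$. Use $g_{\mathsf B}\le1$ on the central period, and sum a geometric series over the other periods. For $|\varepsilon|\le R$, the second term is then at most

$$
e^{R/2}\big(2\eta4^{-\ell}+5Me^{x(R-T/2)}\big).
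$$

The choice of $\ell$ gives $\beta'+2e^{R/2}\eta4^{-\ell}\le\beta/2$. It remains to check that $5Me^{R/2+x(R-T/2)}\le\beta/2$. By (G2), we may take $M=1$ and $x=1/2$ for any pair. For a $1$-zCDP pair, we may take $x=\sqrt{R+\log(10/\beta)}$ and $M=e^{x^2}$. In each case the stated value of $T$ gives the inequality. ∎

### A.2 Deferred Proofs for Section 5

We treat the two parts of Theorem 5.3 together, using $p=1$ for part 1 and $p=2$ for part 2. Put

$$
W_1(t)=e^{-|t|/2},\quad W_2(t)=e^{-t^2/24},\qquad\omega_1(D)=\log(4D),\quad\omega_2(D)=\sqrt D .
$$

**Lemma A.1 (A narrow peak has a large spectrum).** *Let $\mu$ be a probability measure on $[-a,a]$, and let $\widehat\mu(\omega)=\int e^{i\omega t}\mu(dt)$. Suppose that $|\widehat\mu|\le\tau<1$ outside a set of measure at most $S$, where $S>0$. Then $\log(1/\tau)\le3aS$.*

*Proof.* The entire function $\Phi(\zeta)=\int e^{i\zeta(t+a)}\mu(dt)$ is bounded by $1$ on the closed upper half-plane. So $\log|\Phi(iS)|$ is at most the Poisson integral of $\log|\Phi|$ over the real line [13, Chapter II]. The Poisson kernel at $iS$ is at most $1/(\pi S)$, so the exceptional set has weight at most $1/\pi$. Since $\Phi(iS)\ge e^{-2aS}$, we obtain $-2aS\le(1-1/\pi)\log\tau$. ∎

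**Lemma A.2 (Real exponents miss high frequencies).** *Let $\lambda_1,\dots,\lambda_D$ be real, with repetitions allowed. If $p=1$, assume that $|\lambda_j|<1$. For every $|\omega|\ge\omega_p(D)$ there is a function $\chi:\mathbb R\to\mathbb C$ with the following properties.*

- *$|\chi|\le W_p^{2p}$.*
- *$\int\chi(y)e^{-i\omega y}dy$ lies in $[1/2,1]$, and equals $1$ if $p=2$.*
- *$\int\chi(y)y^ke^{\lambda y}dy=0$ whenever $\lambda$ occurs more than $k$ times in the list.*

*Proof.* Put $s_0=-i\omega$ and $z=s-s_0$. We specify the transform $\Psi(s)=\int\chi(y)e^{sy}dy$ and recover $\chi$ by

$$
\chi(y)=\frac1{2\pi}\int\Psi(x+iv)e^{-(x+iv)y}\,dv .
$$

In both cases $\Psi$ vanishes at each $\lambda_j$ with the required multiplicity. It also has Gaussian decay on vertical lines, so we may move the line of integration.

For $p=1$, take

$$
\Psi(s)=e^{z^2}\prod_j\Big(1-\frac{\cos\lambda_j}{\cos s}\Big).
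$$

On $|\operatorname{Re}s|\le1$ we have $\operatorname{Re}\cos s\ge\cos1>1/2$. Since $0<\cos\lambda_j\le1$, every factor of the product has modulus at most $1$. Taking $x=\pm1$ gives $|\chi(y)|\le\frac{e}{2\sqrt\pi}e^{-|y|}\le e^{-|y|}$. Moreover, $1\ge\Psi(s_0)\ge1-D/\cosh\omega\ge1/2$.

For $p=2$, take

$$
\Psi(s)=e^{z^2}\prod_j(1+z_j)e^{-z_j},\qquad z_j=\frac{z}{s_0-\lambda_j}.
$$

Then $\Psi(s_0)=1$. We have $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$ for all $\zeta\in\mathbb C$, and $|s_0-\lambda_j|\ge\sqrt D$. Therefore $|\Psi(x+iv)|\le e^{3x^2/2-(v+\omega)^2/2}$. Taking $x=y/3$ gives $|\chi(y)|\le e^{-y^2/6}$. ∎

**Lemma A.3 (Peaks of exponential polynomials).** *There is an absolute constant $\vartheta_0\in(0,1/2)$ with the following property. Let $V$ be a translation-invariant space of real-valued exponential polynomials, of dimension $D$. Let $0<a\le1$ and $0<\vartheta\le\vartheta_0$. Suppose that a nonnegative $w\in V$ satisfies*

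$$
\int_{-a}^aw=1,\qquad\int_{|t|>a}w\,\min(a,W_p)\le\vartheta a. \tag{10}
$$

*Put $S_0=\log(1/\vartheta)/(12a)$. Then*

$$
8\pi D\ge S_0\,\log^{1/p}\!\big(1/(\vartheta a)\big).
$$

*If all exponents of $V$ are real, then also $2\omega_p(D)\ge S_0$.*

*Proof.* Write $W=W_p$, and let $\mu$ have density $w$ on $[-a,a]$. By Lemma A.1, any set outside which $|\widehat\mu|\le\vartheta^{1/4}$ has measure at least $S_0$. We exhibit such a set in each case.

Suppose that $\chi$ annihilates all translates of $w$. For $L>0$, define

$$
\varphi(x)=\int_{|t|\le L+a}e^{i\omega t}\chi(x-t)\,dt .
$$

Then $\int\varphi w=0$ by Fubini's theorem. For $|x|\le a$ we also have

$$
\Big|\varphi(x)-e^{i\omega x}\!\int\chi(y)e^{-i\omega y}dy\Big|\le\int_{|y|>L}|\chi| . \tag{11}
$$

*Arbitrary exponents.* Take $L=\frac14\log^{1/p}(1/(\vartheta a))$. Then $W(2L+1)\ge\frac12(\vartheta a)^{1/4}$, so (10) gives

$$
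\int_{a<|x|\le2L+a}w\le2\vartheta^{3/4}.
$$

Let $\Pi$ be the orthogonal projection of $L^2[-L,L]$ onto the complex span of $V$, and let $e_\omega(y)=e^{i\omega y}$. Plancherel's theorem, applied to an orthonormal basis of that span, gives $\int\|\Pi e_\omega\|^2d\omega=2\pi D$. Hence $\|\Pi e_\omega\|^2\le L$ outside a set of measure at most $2\pi D/L$.

For such $\omega$, take $\chi=(1-\Pi)e_\omega$, extended by zero. This function annihilates $V$, and it satisfies

$$
\int\chi(y)e^{-i\omega y}dy=\|\chi\|^2\ge L,\qquad\int|\chi|\le2L .
$$

The right side of (11) vanishes, $|\varphi|\le2L$, and $\varphi$ is supported on $|x|\le2L+a$. So $\int\varphi w=0$ gives $|\widehat\mu(\omega)|\le4\vartheta^{3/4}$, which is at most $\vartheta^{1/4}$ for small $\vartheta_0$. Thus $2\pi D/L\ge S_0$, which is the first claim.

*Real exponents.* By (10), $\int_{|t|>a}wW\le\vartheta$. If $p=1$, this forces the exponents that occur in $w$ into $(-1/2,1/2)$, because the extreme exponents govern $w$ at $\pm\infty$. So for either $p$, and every $|\omega|\ge\omega_p(D)$, Lemma A.2 supplies a function $\chi$ that annihilates the translates of $w$.

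Choose $L$ with $W(L)^p=\vartheta^{1/3}$. Since $|\chi|\le W^{2p}$, the right side of (11) is $O(\vartheta^{1/3})$. We also have

$$
W(x-t)^p\le\frac{W(x)}{W(t)^p},\qquad W(L+1)\ge\tfrac12W(L)^2 .
$$

These inequalities give $|\varphi(x)|=O(\vartheta^{-2/3})\,W(x)$. Now $\int\varphi w=0$ yields $|\widehat\mu(\omega)|=O(\vartheta^{1/3})$, which is at most $\vartheta^{1/4}$ for small $\vartheta_0$. The exceptional set has measure $2\omega_p(D)$, which proves the second claim. ∎

**Proof of the lower bounds in Theorem 5.3.** Assume that $\eta_0\le1/100$. When $p=2$, set $\alpha=2$.

*Step 1: two pairs.* Let $Y$ be a positive integer with $\Pr[Y\ge j]=e^{-\alpha(j^p-1)}$. Let $Y'$ equal $\eta$ or $Y$, with probability $1/2$ each. The pair $\mathsf B$ publishes $Y'$ and then runs $\mathrm{RR}_{Y'}$. Replacing $Y'$ by $\min(Y',N)$, for an integer $N\ge1$, gives a finite pair $\mathsf B_N\preceq_\delta\mathsf B$.

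Put $\theta=\mathbb E[1/(1+e^{Y'})]$. Since $\Pr[Y=1]\ge1-e^{-2}$, we have $\theta\in[0.36,0.39]$. Let $\mathsf A=\mathrm{RR}_r$, where

$$
\frac1{1+e^r}=(1-3\beta)\theta .
$$

Then $0.4<r<0.7$.

These pairs lie in the required classes. For $\mathsf A$ this follows from $r<1$. For $\mathsf B_N$, we use the bounds on $\mathrm E_q(\mathrm{RR}_y)$ from Section 2.1.

- If $p=1$, then $\mathrm E_\alpha(\mathsf B_N)\le\mathbb E\,e^{(\alpha-1)Y}\le e^\alpha/(e-1)\le e^{2(\alpha-1)}$.
- If $p=2$, then $\mathbb E\,e^{Y^2}\le\sum_{j\ge1}e^{2-j^2}<3$. For $1<q\le2$, Jensen's inequality gives $\mathrm E_q\le3^{q(q-1)/2}$. For $q\ge2$, the inequality $(q-1)Y\le Y^2+(q-1)^2/4$ gives $\mathrm E_q\le3e^{(q-1)^2/4}$. Both bounds are at most $e^{q(q-1)}$.

*Step 2: their profiles.* The function $u=G_{\mathsf A}-G_{\mathsf B}$ is even. For $0\le t\le r$, formula (2) gives

$$
u(t)=\frac{e^{-t/2}(e^t-e^\eta)_+}{2(1+e^\eta)}-6\beta\theta\cosh(t/2)\ \ge\ \frac{(t-\eta)_+}5-3\beta .
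$$

For $t\ge r$, it gives

$$
u(t)=e^{-t/2}\delta_{\mathsf B}(t)\ge0.15\,e^{-t/2}\Pr[Y\ge t+1].
$$

Let $a=K\eta$, where $K\ge32$ and $a\le0.4$. There are then constants $c_1>0$ and $\kappa\ge1$, depending only on $\alpha$, such that

$$
u\ge-3\beta\ \text{ on }[-a,a],\qquad u(t)\ge c_1\min\big(a,W_p(\kappa t)\big)\ \text{ for }|t|>a. \tag{12}
$$

The measure $\nu_{\mathsf B}$ has no mass in $(-\eta,\eta)$. So by (G3),

$$
\delta_{\mathsf B_N\times\mathrm{RR}_\eta}(0)\le\delta_{\mathsf B\times\mathrm{RR}_\eta}(0)=\delta_{\mathsf B}(0)=\delta_{\mathsf A}(0)-6\beta\theta<\delta_{\mathsf A}(0)-\beta. \tag{13}
$$

*Step 3: a weight that separates them.* Let $\mathcal F$ be composable, tight and of dimension $d$, and let $V$ be the space from Theorem 5.2. By (13), $\mathsf A\preceq_{\mathcal F}\mathsf B_N$ fails for every $N$. By (8), there are nonnegative $w_N\in V$ with

$$
\int w_N\,(G_{\mathsf A}-G_{\mathsf B_N})<0 .
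$$

Normalize them in any norm on $V$. A subsequence converges locally uniformly to a nonzero, nonnegative $w\in V$. The functions $G_{\mathsf A}-G_{\mathsf B_N}$ are uniformly bounded, converge to $u$, and are nonnegative for $|t|\ge r$. Fatou's lemma gives $\int uw\le0$.

*Step 4: the peak.* Since $w$ is analytic and nonzero, we may scale it so that $\int_{-a}^aw=1$. By (12),

$$
\int_{|t|>a}w(t)\min\big(a,W_p(\kappa t)\big)\,dt\le\frac{3\beta}{c_1}.
$$

Fix $K\ge32$ with $3/(c_1K)\le\vartheta_0$. Then the function $w(t/\kappa)/\kappa$ satisfies (10), with $\kappa a$ in place of $a$ and with $\vartheta=\vartheta_0\beta/\eta$. Rescaling changes neither the dimension of $V$ nor whether its exponents are real.

Take $\eta_0$ small enough that $a\le0.4$, $\kappa a\le1$ and $\vartheta\kappa a\le\sqrt\beta$. In Lemma A.3 we then have $S_0\ge\Lambda/(12\kappa K)$ and $D\le2d$. Its first claim gives

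$$
d=\Omega\big(\Lambda\log^{1/p}(1/\beta)\big).
$$

For real orders, its second claim gives $\log(8d)=\Omega(\Lambda)$ if $p=1$, and $\sqrt d=\Omega(\Lambda)$ if $p=2$. Since $\Lambda\ge(\log2)/\eta_0$, decreasing $\eta_0$ absorbs the factor $8$. ∎

**Proof of the upper bounds on $d_{\mathbb R}$ in Theorem 5.3.** For each complex polynomial $\psi$ of degree at most $N$, let $F$ be the polynomial with $F''-F/4=|\psi|^2$. Let $\mathcal F_N$ consist of the resulting convex functions $f(x)=\sqrt x\,F(\log x)$. This definition has dimension $2N+1$ and real orders.

By the computation that proves (8), $\mathsf A\preceq_{\mathcal F_N}\mathsf B$ means that $\int|\psi|^2(G_{\mathsf A}-G_{\mathsf B})\ge0$ for all such $\psi$. These polynomials are closed under translation, so $\mathcal F_N$ is composable by (G1).

Take the kernel $J$ of Theorem 4.1, with $R=1$ and with $\beta/2$ in place of $\beta$. Fix $|\varepsilon|\le1$, and write $J(t-\varepsilon)=|\sum_jc_je^{ijht}|^2$. Here $\sum_j|c_j|=\sqrt{J_*}$, and all frequencies are at most $\Omega_0=4\pi\ell/\eta=O(\Lambda)$.

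By (G2), $|G_{\mathsf A}-G_{\mathsf B}|$ is bounded by $e^{-|t|/2}$ if $p=1$, and by $e^{-t^2/4}$ if $p=2$. Let $H$ be the $L^2$ space with this weight, and put $\xi=\min\{1,\beta/(20J_*)\}$. By (9), $\log(1/\xi)=O(\Lambda)$.

Suppose that every $e^{i\omega t}$ with $|\omega|\le\Omega_0$ is within $\xi$ in $H$ of a polynomial of degree at most $N$. Replace each exponential in the sum by its approximant, and call the result $\psi$. Since $\|e^{i\omega t}\|_H\le2$, the Cauchy–Schwarz inequality gives

$$
\int\big|J(t-\varepsilon)-|\psi(t)|^2\big|\,|G_{\mathsf A}-G_{\mathsf B}|\,dt\le5J_*\xi\le\beta/4 .
$$

So if $\mathsf A\preceq_{\mathcal F_N}\mathsf B$, Theorem 4.1 gives

$$
\delta_{\mathsf A}(\varepsilon)\le\widehat\delta_{\mathrm E(\mathsf A)}(\varepsilon)\le\widehat\delta_{\mathrm E(\mathsf B)}(\varepsilon)+e^{1/2}\beta/4\le\delta_{\mathsf B\times\mathrm{RR}_\eta}(\varepsilon)+\beta .
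$$

It remains to find a sufficient degree $N$.

*Case $p=1$.* The $H$-valued function $\zeta\mapsto\exp\big(t\arctan(\zeta)/(2\pi)\big)$ is analytic on the unit disc, with norm at most $\sqrt8$. Its $j$-th Taylor coefficient is a polynomial in $t$ of degree at most $j$. By Cauchy's estimate, this coefficient has norm at most $\sqrt8$.

The function equals $e^{i\omega t}$ at $\zeta=i\tanh(2\pi\omega)$, and there $|\zeta|\le1-e^{-4\pi\Omega_0}$. Truncating at degree $N$ therefore has error at most

$$
\sqrt8\,e^{4\pi\Omega_0}\exp\big(-Ne^{-4\pi\Omega_0}\big).
$$

So $N=e^{O(\Lambda)}$ suffices.

*Case $p=2$.* The $H$-valued function $s\mapsto e^{st}$ is entire, with norm at most $2e^{2|s|^2}$. Cauchy's estimate on $|s|=2\Omega_0$ bounds the error of truncation at degree $N$ by $2^{1-N}e^{8\Omega_0^2}$. So $N=O(\Lambda^2)$ suffices. ∎

**Proof of Proposition 5.4.** Use $p=2$ in case 1 and $p=1$ in case 2. Apply Lemma A.2 at $\omega=\omega_p(d+2)$ to the exponents $\pm1/2$ and $q-1/2$, where $q$ runs over the given orders. In case 2, omit the exponents of modulus at least $1$.

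Both the real and the imaginary part of $\chi$ annihilate these real exponentials. One of them, which we call $\chi_1$, satisfies $|\int\chi_1(y)e^{-i\omega y}dy|\ge x$. Here $x=1/2$ in case 1 and $x=1/4$ in case 2.

Put $\nu_{\mathsf A}=\nu_{\mathsf B}\pm s\chi_1(z)\,dz$, with $s=1/10$ in case 1 and $s=3/16$ in case 2. In case 1 the density of $\nu_{\mathsf B}$ is $e^{-1/2}(8\pi)^{-1/2}e^{-z^2/8}$, which exceeds $s|\chi_1|$. In case 2 we have $\nu_{\mathsf A}\ge\nu_{\mathsf B}/2$, so the omitted moments are infinite for both pairs. In both cases, $\nu_{\mathsf A}$ defines a pair with the same moments as $\mathsf B$ at the given orders.

The Fourier transform of $G_{\mathsf A}-G_{\mathsf B}$ at $\omega$ has modulus at least $sx/(\frac14+\omega^2)$. Since $\int e^{-|t|/2}dt=4$,

$$
\sup_te^{|t|/2}|G_{\mathsf A}(t)-G_{\mathsf B}(t)|\ \ge\ \frac{sx}{1+4\omega^2}\ >\ \Delta .
$$

The pair $\mathsf B$ is symmetric. So (G2) gives the claim for one of the two signs. ∎
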